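# Robust Universal Inference by a Single Projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Painsky and Feder showed that the minimax regret with respect to a possibly misspecified model class equals a penalized channel capacity. Known proofs of such identities either apply a topological minimax theorem, or solve a sequence of finite capacity problems and pass to the limit. In this note, we give a simpler argument. We construct one convex set in $L^2$ whose nearest point to the origin, squared and normalized, is the minimax estimator. Apart from this projection, the proof needs only elementary inequalities and monotone convergence. It yields the identity and the existence of the minimizer together, with no compactness, tightness or continuity assumptions. It also covers the normal location family, which the original argument misses.

**Keywords:** minimax regret; redundancy-capacity theorem; misspecification; universal prediction; Hilbert space projection

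## 1. Introduction

An estimator is often compared with the best member of a small class of models, although the data may come from a much larger class. The main result of Painsky and Feder ([1], Theorem 2) characterizes the smallest worst-case regret in this setup. It equals the capacity of the large class, with each model charged its divergence from the small class.

One direction of this identity is easy, as every prior gives a lower bound on the regret. The difficulty is to produce a single estimator that meets the bound for all the models at once. An optimal prior need not exist, and the set of estimators is not compact. Where, then, should the estimator come from?

In this note, we obtain it from a projection. If an estimator $q$ exceeds the bound at some model, a *test vector* witnesses the failure: its inner product with $\sqrt q$ is smaller than one. On the other hand, the definition of the capacity forces every average of test vectors to have norm at least one. Hence, the direction of the shortest average defines an estimator whose failure has no witness.

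Section 2 reviews the known proofs. Section 3 states the theorem, and Section 4 describes the construction. Section 5 studies three examples, and Section 6 compares our argument with the earlier ones. The complete proof appears in Appendix A.

## 2. Previous Work

Without the penalty, the identity is the redundancy-capacity theorem. The finite case appears in Gallager's book [2]. Kemperman [3] proved it for arbitrary channels, and Haussler [4] gave another proof on complete separable metric spaces. The misspecified regret was studied by Takeuchi and Barron [5]. Later, Feder and Polyanskiy [6] established the existence and uniqueness of its minimizer, when the regret and all the penalties are finite. The penalized capacity is also the order-one case of the Augustin–Legendre capacity, which Nakiboğlu [7] analyzed along Kemperman's lines.

There are two established routes to results of this kind. The first is Kemperman's (see [8] for an exposition). One chooses finite subclasses whose capacities approach the supremum, finds an optimal prior for each by compactness, and derives its optimality conditions. Pinsker's inequality then shows that the corresponding mixtures converge in total variation. Finally, lower semicontinuity of the divergence carries the optimality conditions to the limit. This is the simplest complete earlier argument that we know.

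The second route, taken in [1], combines Sion's minimax theorem [9] with Haussler's results on tightness. Vituri and Feder also rely on the minimax theorem in their recent extensions [10,11]. This route needs a compact set of estimators, so [1] treats classes that are not uniformly tight separately, arguing that their penalized capacity is infinite. That step can fail for an unbounded penalty, as we show in Section 5.

Our ingredients are classical. Viewing square roots of densities as unit vectors goes back to Hellinger and Kakutani [12]. Testing a divergence with bounded functions is the idea behind the Donsker–Varadhan formula [13]. Deriving a minimax statement from a nearest point follows von Neumann and Morgenstern [14], and producing a density by convex separation is familiar from Maurey's factorization theorems [15]. Our contribution is the choice of the convex set and the resulting proof, which to our knowledge are new.

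## 3. The Generalized Redundancy-Capacity Theorem

All densities are taken with respect to a fixed $\sigma$-finite measure $dx$ on an arbitrary measurable space. Logarithms are natural, and $0\cdot\infty=0$. The divergence $D_{\rm KL}(p\|q)=\int p\log(p/q)\,dx$ is always defined, since the negative part of $\log(p/q)$ is at most $q/p$ and is therefore integrable under $p$.

Let $\{p_\theta:\theta\in\Theta\}$ be a nonempty class of possible true models, and let $\mathbb E_\theta$ denote expectation under $p_\theta$. Let $\{p_{\theta'}:\theta'\in\Theta_r\}$ be the restricted class. Define the penalty

$$c(\theta)\triangleq\inf_{\theta'\in\Theta_r}D_{\rm KL}(p_\theta\|p_{\theta'}).$$

We take $c(\theta)$ to be finite for every $\theta$, though possibly unbounded. This is the only use that the proof in [1] makes of the assumption that $\Theta_r$ is bounded, and Section 5 shows that the statement is false without it.

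The worst-case regret of a density $q$ is

$$R(q)\triangleq\sup_{\theta\in\Theta}\,\sup_{\theta'\in\Theta_r}\int p_\theta\log\frac{p_{\theta'}}{q}\,dx=\sup_{\theta\in\Theta}\big(D_{\rm KL}(p_\theta\|q)-c(\theta)\big).\tag{1}$$

To verify the equality, notice that the integral equals $D_{\rm KL}(p_\theta\|q)-D_{\rm KL}(p_\theta\|p_{\theta'})$ unless both terms are infinite. In that case, another $\theta'$ with a finite divergence already makes both sides of (1) infinite.

**Definition 1.** *For a prior $\pi$ on $\Theta$, let $q_\pi=\int p_\theta\,d\pi(\theta)$ be its mixture. Define*

$$J(\pi)\triangleq\int\big(D_{\rm KL}(p_\theta\|q_\pi)-c(\theta)\big)\,d\pi(\theta),\qquad F=F(\Theta,\Theta_r)\triangleq\sup_\pi J(\pi).\tag{2}$$

Thus $J(\pi)$ is the mutual information between the parameter and the sample, less the average penalty. The supremum includes all finitely supported priors, so $F>-\infty$. For any other prior, it is understood that $p_\theta(x)$ is jointly measurable, that $c$ is measurable, and that the integral in (2) is defined.

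**Theorem 1** (Painsky and Feder [1], Theorem 2)**.** *If $F(\Theta,\Theta_r)<\infty$, then*

$$\min_q\ \sup_{\theta\in\Theta}\ \sup_{\theta'\in\Theta_r}\int p_\theta(x)\log\frac{p_{\theta'}(x)}{q(x)}\,dx=F(\Theta,\Theta_r).\tag{3}$$

*In particular, the minimum over all densities $q$ is attained.*

We prove Theorem 1 in Appendix A, using the following construction.

## 4. The Suggested Construction

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and the norm of the real space $L^2(dx)$. For every density $q$, the function $\sqrt q$ is a unit vector.

**Definition 2.** *A test vector is a function $w\sqrt{p_\theta}$, where $\theta\in\Theta$ and $w\ge0$ is a bounded measurable function that satisfies*

$$2\,\mathbb E_\theta\log w\ \ge\ F+c(\theta).\tag{4}$$

*Let $K\subset L^2(dx)$ be the set of all finite convex combinations of test vectors.*

Large constants satisfy (4), so $K$ is nonempty. Let $h$ be the point of least norm in the closure of $K$. We show that $h\neq0$, and that the minimum in (3) is attained by

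$$q^*\triangleq h^2/\|h\|^2.\tag{5}$$

The reason is that the weights of a convex combination of test vectors form a prior $\pi$, and the inequality $J(\pi)\le F$ keeps that combination outside the open unit ball. Consequently, the hyperplane tangent to the ball at $\sqrt{q^*}$ separates the ball from $K$. If the regret of $q^*$ exceeded $F$ at some $\theta$, a truncation of $\sqrt{p_\theta/q^*}$ would give a test vector on the wrong side of this hyperplane.

The same proof recovers the known description of the minimizer (compare [3,6,7]).

**Corollary 1.** *If $F<\infty$, then the minimizer $q^*$ is unique up to null sets, and every prior $\pi$ satisfies*

$$\|\sqrt{q^*}-\sqrt{q_\pi}\|^2\le F-J(\pi).\tag{6}$$

*Further, $F$ is unchanged if only finitely supported priors are allowed in (2).*

The derivation is given in Appendix B. By (6), $q^*$ is the mixture of an optimal prior whenever one exists. This is the projected mixture distribution of [1]. In general, $q^*$ is the Hellinger limit of the mixtures of nearly optimal priors.

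## 5. Examples

### The Normalized Maximum Likelihood

Let the true models be the point masses on a finite alphabet, and assume that $m(x)=\sup_{\theta'\in\Theta_r}p_{\theta'}(x)$ is positive. The penalty of the point mass at $x$ is $-\log m(x)$. Its test vectors are the points on the positive $x$-th axis at distance at least $\sqrt{e^F/m(x)}$ from the origin. Therefore,

$$K=\big\{f\ge0:\ \langle f,\sqrt m\rangle\ge e^{F/2}\big\}.$$

The nearest point of this set is proportional to $\sqrt m$. Hence $q^*\propto m$, which is Shtarkov's normalized maximum likelihood (NML) distribution [16].

### The Normal Distribution

Consider the running example of [1], in which $p_\theta=\mathcal N(\theta,1)$, $\Theta=\mathbb R$ and $\Theta_r=[-a,a]$. The penalty $c(\theta)=\frac12\max(|\theta|-a,0)^2$ is finite and unbounded. The NML density has normalizing constant $Z=1+2a/\sqrt{2\pi}$, so its regret is at most $\log Z$. The converse bound (A3), which does not assume $F<\infty$, gives $F\le\log Z$.

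Thus $F$ is finite, although the class is not uniformly tight. The last step of Appendix A in [1] excludes this combination, so that argument does not cover the example. Our proof applies to it unchanged.

### An Infinite Penalty

Finally, we show that finiteness of $c$ cannot be dropped. Let $u(k)=2^{-k}$ and $v(k)=1/(k(k+1))$ for $k\ge1$, so that $D_{\rm KL}(v\|u)=\infty$. On $\{0,1\}\times\{1,2,\dots\}$, define

$$p_1=(\tfrac34,\tfrac14)\otimes u,\qquad p_2=(\tfrac14,\tfrac34)\otimes u,\qquad p_3=(1,0)\otimes v.$$

Let $\Theta=\{1,2,3\}$ and $\Theta_r=\{1,2\}$. Then $c(3)=\infty$, and every prior that charges $3$ has $J(\pi)=-\infty$. Hence $F$ is the capacity of a binary symmetric channel, $F=\frac34\log\frac32+\frac14\log\frac12$, attained by the uniform prior on $\{1,2\}$.

By Corollary 1 applied to $\{1,2\}$, the only density with regret at most $F$ under both $p_1$ and $p_2$ is $q=(p_1+p_2)/2$. However, $\int p_3\log(p_1/q)\,dx=\log\frac32>F$. So no density attains the value $F$ in (3).

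## 6. Discussion and Conclusions

We have derived the generalized redundancy-capacity theorem from one projection. Compared with [1], the proof dispenses with Sion's theorem, weak compactness of measures, Haussler's lemmas and the division into cases. Compared with Kemperman's route, it dispenses with the sequence of finite subproblems, their optimal priors and optimality conditions, Pinsker's inequality, and lower semicontinuity of the divergence. No prior is ever optimized: the construction of $q^*$ uses the capacity only through the inequality $J(\pi)\le F$.

The one existence result that we need is the nearest point lemma, whose short proof is included below and involves no information theory. The form of the penalty plays no role either. The proof shows that $\min_q\sup_\theta(D_{\rm KL}(p_\theta\|q)-c(\theta))=F$ for any real-valued $c$ with $F<\infty$. In particular, $c\equiv0$ gives the classical redundancy-capacity theorem for an arbitrary family of densities.

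## Appendix A. A Proof of Theorem 1

We first recall a textbook fact.

**Lemma A1** (Nearest point)**.** *Let $K$ be a nonempty convex subset of a real Hilbert space. Its closure contains a point $h$ of least norm, and $\langle f,h\rangle\ge\|h\|^2$ for all $f\in K$.*

**Proof.** Let $d=\inf_{f\in K}\|f\|$. For $f,g\in K$, convexity and the parallelogram law give $\|f-g\|^2\le2\|f\|^2+2\|g\|^2-4d^2$. Hence a minimizing sequence is Cauchy, and its limit $h$ has norm $d$. Now expand $\|h+t(f-h)\|^2\ge\|h\|^2$ for $0<t\le1$, divide by $t$, and let $t\downarrow0$. □

We now prove the theorem, with $K$ as in Definition 2.

**Step 1: every $f\in K$ has norm at least one.** Write $f=\sum_i\pi_iw_i\sqrt{p_{\theta_i}}$ as a convex combination of test vectors with all $\pi_i>0$, and let $\pi=\sum_i\pi_i\delta_{\theta_i}$. Then

$$
\begin{aligned}
\|f\|\ &\overset{(a)}{\ge}\ \langle f,\sqrt{q_\pi}\rangle=\sum_i\pi_i\,\mathbb E_{\theta_i}\Big[w_i\sqrt{q_\pi/p_{\theta_i}}\Big]\\
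&\overset{(b)}{\ge}\ \exp\Big(\sum_i\pi_i\big(\mathbb E_{\theta_i}\log w_i-\tfrac12D_{\rm KL}(p_{\theta_i}\|q_\pi)\big)\Big)\ \overset{(c)}{\ge}\ e^{(F-J(\pi))/2}\ \ge\ 1,
\end{aligned}\tag{A1}
$$

where (a) is the Cauchy–Schwarz inequality, (b) is Jensen's inequality, and (c) is (4). All the terms are finite, since $w_i$ is bounded and satisfies (4), and $D_{\rm KL}(p_{\theta_i}\|q_\pi)\le\log(1/\pi_i)$.

**Step 2: the projection.** Let $h$ be given by Lemma A1. As a limit of members of $K$, it satisfies $h\ge0$ and $\|h\|\ge1$. Thus $q^*=h^2/\|h\|^2$ is a density, and

$$\langle f,\sqrt{q^*}\rangle=\frac{\langle f,h\rangle}{\|h\|}\ge\|h\|\ge1\qquad\text{for all }f\in K.\tag{A2}$$

**Step 3: $R(q^*)\le F$.** Suppose that $D_{\rm KL}(p_\theta\|q^*)>F+c(\theta)$ for some $\theta$. For $n\ge2$, let

$$w_n=\Big(1-\frac1n\Big)\min\Big(\sqrt{p_\theta/q^*},\ n\Big),$$

where the ratio is read as $\infty$ when $q^*=0$. These bounded functions increase to $\sqrt{p_\theta/q^*}$, and $\log w_2$ is integrable under $p_\theta$. By monotone convergence, $2\,\mathbb E_\theta\log w_n\uparrow D_{\rm KL}(p_\theta\|q^*)$. Hence $w_n\sqrt{p_\theta}$ is a test vector for large $n$. However,

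$$\langle w_n\sqrt{p_\theta},\sqrt{q^*}\rangle\le\Big(1-\frac1n\Big)\int p_\theta\,dx<1,$$

which contradicts (A2).

**Step 4: $R(q)\ge F$ for every density $q$.** This is the standard converse. We may assume that $R(q)<\infty$, so that every $D_{\rm KL}(p_\theta\|q)$ is finite. Let $\pi$ be any prior. Applying $\log t\le2\sqrt t-2$ to $t=q/q_\pi$, read as $\infty$ when $q_\pi=0$, gives

$$D_{\rm KL}(p_\theta\|q_\pi)-c(\theta)=D_{\rm KL}(p_\theta\|q)-c(\theta)+\mathbb E_\theta\log\frac q{q_\pi}\ \le\ R(q)+2\,\mathbb E_\theta\sqrt{q/q_\pi}-2.$$

We integrate with respect to $\pi$ and use Tonelli's theorem to obtain

$$J(\pi)\ \le\ R(q)+2\langle\sqrt q,\sqrt{q_\pi}\rangle-2\ =\ R(q)-\|\sqrt q-\sqrt{q_\pi}\|^2.\tag{A3}$$

Therefore $F\le R(q)$. Together with Step 3, this proves (3). □

## Appendix B. A Proof of Corollary 1

Every minimizer $q$ has $R(q)=F$, so it satisfies (6) by (A3). Choose priors $\pi_n$ with $J(\pi_n)\to F$. Then $\sqrt{q_{\pi_n}}$ converges in $L^2$ to the square root of every minimizer, which proves uniqueness.

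Let $F_0\le F$ be the supremum of $J$ over finitely supported priors. Steps 1–3 use only such priors. Running them with $F_0$ in place of $F$ gives a density $q$ with $R(q)\le F_0$. By Step 4, $F\le R(q)\le F_0$. □
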